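# Deep Network Approximation on Irregular Domains Characterized by Covering Numbers and Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a ReLU feed-forward neural network (FNN) must be to approximate every function $f$ on an arbitrary bounded set $E\subseteq\mathbb R^d$ within $\omega_f^E(r)$, the modulus of continuity measured inside $E$. Let $m$ be the covering number of $E$ at scale $r$, and let $k$ be the number of classes of points linked by steps of length at most $r$. Width $\mathcal O(N)$ and depth $\mathcal O(L)$ suffice if $k\le N^2L$ and $m\le N^2L^2\log_2N$, with constants depending only on $d$. Up to constants, both conditions are necessary for every $E$, the second with an extra factor that is bounded when $N$ is bounded or $L$ is polynomial in $N$. The least number of parameters has order $k+\sqrt m$.

Consequently, the rate $\omega_f^E(N^{-2/d}L^{-2/d})$, stated by Shen, Yang, and Zhang for all bounded sets, holds up to constants if and only if $k=\mathcal O(r^{-d/2})$. It is true on every connected set and false on the middle-thirds Cantor set. We also characterize the approximation error of Hölder functions on every bounded set, and obtain the rate $(N^2L^2\log N)^{-\beta/s}$ for $C^\beta$ functions on sets of dimension $s$.

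## 1 Introduction

Approximation by ReLU FNNs on a cube is by now well understood. Yarotsky [23] showed that narrow networks of depth $L$ approximate a continuous function on $[0,1]^d$ within $\mathcal O(\omega_f(L^{-2/d}))$. Shen, Yang, and Zhang [16] obtained the error $19\sqrt d\,\omega_f(N^{-2/d}L^{-2/d})$ for width $\mathcal O(N)$ and depth $\mathcal O(L)$, and later improved $N^2L^2$ to $N^2L^2\log N$ [17]. Smooth targets were treated in [9, 18, 22], and Nagler [11] recently reached $(N^2L^2\log N)^{-\beta/d}$ for every smoothness $\beta$. These rates rest on bit extraction [1, 2]: a network has about $N^2L$ parameters and can read about $L\log N$ bits from each.

Less is known on other domains. Rates governed by an intrinsic dimension are available on and near manifolds [4, 15] and on sets of low Minkowski dimension $s$ [13]. The strongest width–depth result of this kind that we know is the rate $(NL)^{-2\beta/s}$ of Nagler and Langer [12]. These results assume Hölder targets and a power law for the size of the domain.

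Theorem 4.3 of [16] makes neither assumption. It uses the intrinsic modulus
$$\omega_f^E(r):=\sup\{|f(x)-f(y)|:x,y\in E,\ \|x-y\|_2\le r\}$$
and states that, for every $E\subseteq[-R,R]^d$ and every uniformly continuous $f$ on $E$, width $\mathcal O(N)$ and depth $\mathcal O(L)$ give
$$\|f-\phi\|_E:=\sup_{x\in E}|f(x)-\phi(x)|\le 19\sqrt d\,\omega_f^E(2RN^{-2/d}L^{-2/d}).\tag{1.1}$$
The proof extends $f$ to $\mathbb R^d$ with the same modulus [16, Lemma 4.2]. This requires $\omega_f^E$ to be subadditive, which is true on convex sets but can fail even on an arc. For example, join two parallel unit segments at distance $\tau$ at one end, and let $f$ be arc length. For $r<\tau$ we have $\omega_f^E(r)\le\sqrt2\,r$, whereas every extension to the plane has modulus at least $r/\tau$. The results of [16] on the cube are not affected.

This raises a question that seems not to have been asked: **on which sets is (1.1) true, and which features of a set determine the width and depth that it needs?** We make four contributions.

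1. Upper bound: two counts attached to $E$ determine a sufficient network size. One is paid for in parameters and the other in bits (Theorem 1.1).
2. Lower bound: both counts are necessary for each individual set (Theorem 2.4).
3. We identify exactly the sets on which (1.1) holds up to constants (Theorem 1.2).
4. We characterize the error for Hölder functions on every bounded set (Theorems 1.3 and 2.5), and sharpen the rates near manifolds and on low-dimensional sets (Section 4).

Let $E\subseteq\mathbb R^d$ be nonempty and bounded. Its *covering number* $m_E(r)$ is the least number of sets of diameter at most $r$ that cover it. Two points belong to the same *$r$-component* if they are joined by a finite chain in $E$ with steps of length at most $r$. Let $k_E(r)$ be the number of $r$-components, a quantity studied in computational topology [14]. Throughout, $N\ge2$ and $L\ge1$ are integers.

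**Theorem 1.1.** *There is $C=C(d)$ with the following property. If $r>0$ and*
$$k_E(r)\le N^2L,\qquad m_E(r)\le N^2L^2\log_2N,$$
*then for every $f:E\to\mathbb R$ there is a ReLU FNN $\phi$ with width $CN$ and depth $CL$ such that*
$$\|f-\phi\|_E\le\omega_f^E(r).$$

The size does not depend on the diameter of $E$, on the range of $f$, or on how the components wind around each other. Ignoring logarithms, depth saves parameters until it reaches $m_E(r)/k_E(r)$, the average size of a component, and saves none afterwards.

**Theorem 1.2.** *The following are equivalent.*

*(a) There is $C$ such that, for all uniformly continuous $f$ on $E$ and all $N,L$, some ReLU FNN $\phi$ with width $CN$ and depth $CL$ satisfies $\|f-\phi\|_E\le C\omega_f^E(CN^{-2/d}L^{-2/d})$.*

*(b) $k_E(r)=\mathcal O(r^{-d/2})$ as $r\to0$.*

*If (b) fails, there is a single $f\in C^\infty(\mathbb R^d)$ for which no constant works in (a).*

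A Hölder condition also ties together the values on different components, so it leads to a different answer. For $\alpha\in(0,1]$, let $\mathcal H^\alpha(E)$ consist of the functions with $|f(x)-f(y)|\le\|x-y\|_2^\alpha$ on $E$.

**Theorem 1.3.** *Put $\Lambda=L\lfloor\log_2N\rfloor$. If*
$$\frac1\Lambda\sum_{j=0}^{\Lambda-1}m_E(2^jr)\le N^2L,$$
*then for every $f\in\mathcal H^\alpha(E)$ there is a ReLU FNN $\phi$ with width $C(d)N$ and depth $C(d)L$ such that $\|f-\phi\|_E\le r^\alpha$.*

Theorem 2.5 is the converse. Thus the number of parameters must match the covering number averaged over $L\log N$ dyadic scales.

Our results have two limitations. As in [16, 17], and unlike [11, 12], the weights are unrestricted, and we do not track the dependence of the constants on $d$. Also, the lower bounds involving $m_E$ lose the factor
$$\theta:=\frac{\min\{N,\log_2(NL)\}}{\log_2N}.$$
This factor is bounded if $N$ is bounded or $L\le N^{\mathcal O(1)}$. It comes from the known VC-dimension bounds and is present on the cube as well [11, 17].

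Section 2 deduces Theorems 1.1 and 1.3 from Theorem 2.1 and proves their optimality. Section 3 proves Theorem 2.1. Section 4 proves Theorem 1.2 and treats low-dimensional domains, and Section 5 concludes.

## 2 Approximation on arbitrary bounded sets

### 2.1 Notations

- $\sigma(t)=\max\{0,t\}$. The class $\mathcal{NN}(N,L)$ consists of the functions implemented by ReLU FNNs with at most $L$ hidden layers of at most $N$ neurons each.
- $P=N^2L$, $\nu=\lfloor\log_2N\rfloor$, $\Lambda=\nu L$, and $n=N^2L^2\log_2N$. Then $P\Lambda\le n\le2P\Lambda$ and $\log_2n\le7\Lambda$.
- The letter $a$ denotes a fixed positive integer. Constants $C$ may depend on $d$, $a$, and other fixed data, but not on $N,L,r,f$. In Sections 2 and 3 they do not depend on $E$.
- A network is *small* if it has width $CN$ and depth $CL$. Since $t=\sigma(t)-\sigma(-t)$, a bounded number of small networks and affine maps can be composed, or run in parallel, to give a small network.
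- Floors act coordinatewise. For $S\subseteq\mathbb Z^d$ put $S_j=\{\lfloor u/2^j\rfloor:u\in S\}$. Points $u,v$ *agree at level $j$* if $\lfloor u/2^j\rfloor=\lfloor v/2^j\rfloor$.
- With $\delta=1/(2d+1)$, the *trifling region* $\Omega(h)$ is the set of $x\in\mathbb R^d$ for which some $x_i/h$ has fractional part greater than $1-\delta$.

Both $m_E$ and $k_E$ are nonincreasing, and $m_E(r)\le Ct^dm_E(tr)$ for $t\ge1$. A maximal subset of $E$ with pairwise distances greater than $r$ has at least $m_E(2r)$ points.

### 2.2 Proof of Theorems 1.1 and 1.3

Following [16], we first work outside the trifling region.

**Theorem 2.1.** *Under the hypotheses of Theorem 1.1 or Theorem 1.3, a small network satisfies the corresponding error bound on $E\setminus\Omega(r/\sqrt d)$.*

The region is then removed by a median, as in [9, 11, 18]. We translate the grid rather than the input, since a translated input may leave $E$.

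**Lemma 2.2.** *Suppose that, for $i=0,\dots,2d$, a small network $\phi_i$ satisfies $|f-\phi_i|\le\varepsilon$ on $E\setminus(\Omega(h)+i\delta h\mathbf 1)$. Then a small network $\phi$ satisfies $\|f-\phi\|_E\le\varepsilon$.*

*Proof.* Fix $x\in E$. For each coordinate $l$, at most one of the numbers $x_l/h-i\delta$ has fractional part in $(1-\delta,1)$. Hence at least $d+1$ of the $2d+1$ values $\phi_i(x)$ lie within $\varepsilon$ of $f(x)$, and so does their median. The median is a fixed combination of maxima and minima, so it is a ReLU FNN whose size depends only on $d$. ∎

*Proof of Theorems 1.1 and 1.3.* The hypotheses are invariant under translation. Applying Theorem 2.1 to $2d+1$ translates of $(E,f)$ supplies the networks required by Lemma 2.2. ∎

### 2.3 Optimality of Theorems 1.1 and 1.3

Bartlett, Harvey, Liaw, and Mehrabian [1] proved that a ReLU architecture with $W$ parameters, $U$ neurons, and depth $L$ has VC dimension $\mathcal O(WL\log W)$ and also $\mathcal O(WU)$. With $d$ inputs and one output, $\mathcal{NN}(N,L)$ is realized by one architecture with $W\le(d+3)N^2L$. Therefore
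$$\operatorname{VCDim}\mathcal{NN}(N,L)\le C\theta n.\tag{2.1}$$

There is a second obstruction, which does not arise on a cube. Let $\mathcal V_r$ be the space of functions on $E$ that are constant on each $r$-component. It has dimension $k_E(r)$, and its elements satisfy $\omega_f^E(r)=0$. They extend to $C_c^\infty(\mathbb R^d)$, because distinct components are at distance at least $r$.

**Lemma 2.3.** *If an architecture has $W<k_E(r)$ parameters, then a dense subset of $\mathcal V_r$ consists of functions at positive $\|\cdot\|_E$-distance from the class it implements.*

*Proof.* Put $k=k_E(r)$ and choose one point in each component. For each of the finitely many activation patterns at these points, the $k$ outputs are polynomials in $W<k$ variables, hence algebraically dependent. So all output vectors lie in the zero set of one nonzero polynomial on $\mathbb R^k$. This set is closed and nowhere dense. ∎

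**Theorem 2.4.** *Let $A\ge1$. If $\inf_{\phi\in\mathcal{NN}(N,L)}\|f-\phi\|_E\le A\omega_f^E(r)$ for every Lipschitz function $f$, then*
$$k_E(r)\le(d+3)N^2L,\qquad m_E(r)\le C(d)A^d\,\theta\,N^2L^2\log_2N.$$

*Proof.* The first bound follows from Lemma 2.3. For the second, take a maximal $X\subseteq E$ with pairwise distances greater than $4Ar$, so that $m_E(r)\le CA^d|X|$. Every assignment of the values $\pm2Ar$ on $X$ extends to a $1$-Lipschitz function [10]. By hypothesis some network reproduces its signs on $X$. Thus $X$ is shattered, and (2.1) applies. ∎

For an arbitrary architecture with $W$ parameters, the same proof gives $k_E(r)\le W$ and $m_E(r)\le CA^dW^2$. Theorem 1.1 with $N=2$ matches both bounds. Hence the least number of parameters of an architecture that achieves the error $\omega_f^E(r)$ for all $f$ satisfies
$$W\asymp k_E(r)+\sqrt{m_E(r)},$$
with constants depending only on $d$ and no logarithmic loss.

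**Theorem 2.5.** *If every $f\in\mathcal H^\alpha(E)$ is within $r^\alpha/8$ of some $\phi\in\mathcal{NN}(N,L)$, then*
$$\frac1\Lambda\sum_{j<\Lambda}m_E(2^jr)\le C(d,\alpha)\,\theta\,N^2L.$$

*Proof.* We use Lemmas 3.5 and 3.6 and inequality (3.2), which are proved independently below.

**Step 1: The finest scale.** On a subset of $E$ with pairwise distances greater than $r$, every assignment of the values $\pm r^\alpha/2$ extends to $\mathcal H^\alpha(E)$ [10]. Such a subset is therefore shattered, and $m_E(r)\le C\theta n$.

**Step 2: One binary digit for each scale.** Put $q=\lceil1/\alpha\rceil$ and $r_i=2^{qi}r$. For $0\le i<\Lambda$, let $\chi_i\in\mathcal V_{r_i}$ be any function with values in $\{0,1\}$. Define
$$F=\sum_{i<\Lambda}2^i\chi_i,\qquad f=\tfrac12r^\alpha F.$$
If $i$ is the largest index with $\chi_i(x)\ne\chi_i(y)$, then $\|x-y\|_2>r_i$ and $|f(x)-f(y)|\le2^ir^\alpha\le r_i^\alpha$. Thus $f\in\mathcal H^\alpha(E)$.

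An approximant $\phi$ satisfies $2r^{-\alpha}\phi+\frac14\in[F,F+\frac12]$ on $E$. Lemma 3.5 recovers $F(x)$ from this number, and Lemma 3.6 maps $(F(x),2^i)$ to the digit $\chi_i(x)$. Let $X_i$ contain one point of each $r_i$-component. We have shown that networks in $\mathcal{NN}(CN,CL)$ with $d+1$ inputs shatter $\{(x,2^i):i<\Lambda,\ x\in X_i\}$. By (2.1),
$$\sum_{j<\Lambda}k_E(2^jr)\le q\sum_{i<\Lambda}k_E(r_i)\le C\theta n.$$

**Step 3: From components to covering numbers.** By (3.2), there is $j_0=j_0(d)$ such that $m_E(2^{j_0}\rho)\le\frac12m_E(\rho)+Ck_E(\rho)$ for all $\rho>0$. So $\Sigma=\sum_{j<\Lambda}m_E(2^jr)$ satisfies
$$\Sigma\le j_0m_E(r)+\tfrac12\Sigma+C\sum_{j<\Lambda}k_E(2^jr).$$
Steps 1 and 2 now give $\Sigma\le C\theta P\Lambda$. ∎

## 3 Proof of Theorem 2.1

### 3.1 Key ideas of proving Theorem 2.1

As in [16], we map $x$ to the index $u\in\mathbb Z^d$ of its grid cell and then solve a point fitting problem. Here the occupied cells form an arbitrary set $S$, and we can afford only a bounded number of bits per cell on average. The first proposition fits data on such a set.

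**Proposition 3.1.** *Let $S\subseteq\mathbb Z^d$ satisfy $\sum_{j<\Lambda}|S_j|\le aP\Lambda$. Let $y:S\to\mathbb Z$ satisfy one of the following:*

*(i) $|y(u)-y(v)|\le2^{aj}$ whenever $u,v$ agree at a level $j\ge1$;*

*(ii) $\sum_{u\in S}\log_2(2+|y(u)|)\le aP\Lambda$.*

*Then a small network equals $y$ on $S$.*

Part (i) suffices for Hölder functions. It does not suffice for Theorem 1.1, where nearby cells may lie on different strands of $E$ and carry unrelated values. There we control $f$ only along chains. The second proposition handles this case. It extends [16, Proposition 3.2] from an interval of integers to any forest with short edges.

**Proposition 3.2.** *Let $S\subseteq\mathbb Z^d$ be the vertex set of a forest with at most $aP$ trees and at most $aP\Lambda$ vertices. Let $y:S\to\mathbb R$ and $\varepsilon\ge0$. Suppose that every edge $uv$ satisfies $\|u-v\|_\infty\le a$ and $|y(u)-y(v)|\le a\varepsilon$. Then a small network $\phi$ satisfies $|\phi-y|\le\varepsilon$ on $S$.*

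Following a tree edge by edge would be too expensive, since each access to the stored data uses a constant fraction of the network. We instead cut the forest at two scales, so that a bounded number of accesses suffices. Two-scale decompositions are standard in succinct data structures [3, 8]. The cuts come from shifted grids, as in [6]. Call an edge *cut at level $j$* if its endpoints do not agree at level $j$.

**Lemma 3.3.** *Consider a forest on a finite set $S\subseteq\mathbb Z^d$ with $k$ trees and edges of $\ell^\infty$-length at most $a$. Translate it by a uniformly random element of $\{0,\dots,2^J-1\}^d$. For $j\le J$, the expected number of edges cut at level $j$ is at most $da2^{-j}|S|$. Moreover, without any translation,*
$$|S_j|\le2^d\big(k+da2^{-j}|S|\big)\qquad\text{for all }j\ge0.$$

*Proof.* There are fewer than $|S|$ edges, and each is cut with probability at most $da2^{-j}$. For some translation, deleting the cut edges therefore leaves at most $k+da2^{-j}|S|$ trees. Each lies in one cube of side $2^j$, which meets at most $2^d$ cubes of the original grid. ∎

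We also need three network modules. The first is a variant of [16, Lemmas 3.3 and 3.4], and the second is standard.

**Lemma 3.4.** *Given at most $aP$ disjoint compact intervals and a real number for each, a small network takes the prescribed constant value on each interval.*

*Proof.* Enlarge the intervals slightly so that none is a point. Split them into at most $N$ consecutive groups of at most $aNL$ intervals. The first layer computes $\sigma(x-t)$ for the at most $2N$ endpoints $t$ of the convex hulls of the groups. Any function that is affine on each hull agrees there with an affine combination of these neurons.

On a group with ordered intervals $[p_j,q_j]$ and values $c_j$, the desired function is
$$c_1+\sum_{j\ge2}(c_j-c_{j-1})\big(\sigma(h_j)-\sigma(h_j-1)\big),\qquad h_j=\frac{x-q_{j-1}}{p_j-q_{j-1}}.$$
Write $c_j-c_{j-1}=\gamma_j^+-\gamma_j^-$ with $\gamma_j^\pm\ge0$, taking zero for missing indices, and move these factors inside $\sigma$. For each $j$, the four arguments $\gamma_j^\pm h_j$ and $\gamma_j^\pm(h_j-1)$ are affine on each hull, as is $c_1$. Thus $4aNL$ further neurons serve all groups. Evaluate them $N$ at a time, copying the first layer and a running sum. ∎

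**Lemma 3.5.** *For each $\eta\in(0,1]$, a small network maps $t\in[0,2^{a\Lambda})$ to $\lfloor t\rfloor$ whenever $t-\lfloor t\rfloor\le1-\eta$. Its size does not depend on $\eta$.*

*Proof.* The function $H_\eta(z)=\sigma(z/\eta+1)-\sigma(z/\eta)$ equals $1_{\{z\ge0\}}$ outside $(-\eta,0)$. Put $B=2^\nu\le N$. If $t<B^{l+1}$, its digit in position $l$ in base $B$ is $\sum_{i=1}^{B-1}H_\eta(t-iB^l)$. Subtract $B^l$ times this digit from $t$ and add it to an accumulator. Do this for $l=aL-1,\dots,0$. ∎

The third module runs algorithms. By a *machine* we mean a fixed deterministic multitape Turing machine whose transitions are labelled by affine maps of $\mathbb R^D$. The labels are applied in order to a register that starts at $0$ and is never read. The *value* of a computation is the final register. An integer on a tape can be moved to the register by the maps $v\mapsto2v$ and $v\mapsto2v+1$. Lengths such as $\Lambda$ can be supplied in unary as constant inputs.

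The next proof combines the stack encoding of Siegelmann and Sontag [19] with the linear speed-up of Hartmanis and Stearns [5].

**Lemma 3.6.** *Fix a machine and let $T\le a\Lambda$. Give it a fixed number of integers in $[0,2^T)$, each written with $T$ binary digits on its own tape. A small network maps these integers to the value of the computation whenever the machine halts within $a\Lambda$ steps.*

*Proof.* Replace each tape by two binary stacks, coding symbols by blocks of fixed length and the blank by zeros. Represent a stack with bits $b_1,b_2,\dots$, read from the top, by $z=\sum_ib_i2^{-i}$. An input integer multiplied by $2^{-T}$ is such a stack. Using an additional stack of $T$ ones, the inputs can be recoded onto the tapes in $\mathcal O(T)$ steps.

We obtain a program with a fixed number $p$ of stacks that runs for $T'\le C\Lambda$ steps and idles after halting. All stack values lie in $[0,1)\cap2^{-T-T'}\mathbb Z$. Popping a bit $b$ is the map $z\mapsto2z-b$, and pushing it is $z\mapsto(z+b)/2$.

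Let $w$ list the number of the current state, the stacks, and the register. Put $t=\lceil\nu/p\rceil$. The next $t$ steps replace $w$ by $F_\kappa(w)$, where $F_\kappa$ is affine and the integer $\kappa$ encodes the state and the top $t$ bits of every stack. There are at most $C2^{pt}\le C'N$ values of $\kappa$.

One layer computes $\lfloor2^tz\rfloor=\sum_{i=1}^{2^t-1}H_\eta(2^tz-i)$ for each stack, with $\eta=2^{-T-T'}$, and hence $\kappa$. A second layer computes $|\kappa-\kappa'|$ for every possible $\kappa'$. Both layers copy $w$. A third computes, coordinatewise,
$$\sum_{\kappa'}\Big[\sigma\big(F_{\kappa'}(w)-M|\kappa-\kappa'|\big)-\sigma\big(-F_{\kappa'}(w)-M|\kappa-\kappa'|\big)\Big].$$
Only finitely many $w$ occur, so this equals $F_\kappa(w)$ for large $M$. These three layers have width $CN$, and we repeat them $\lceil T'/t\rceil\le CL$ times. ∎

### 3.2 Proof of Theorem 2.1

**Step 1: Divide $E$ into cells.** Put $h=r/\sqrt d$ and $S=\{\lfloor x/h\rfloor:x\in E\}$. For $u\in S$, let $E_u=\{x\in E:\lfloor x/h\rfloor=u\}$. A cube of side $2^jh$ has diameter $2^jr$, so
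$$m_E(2^jr)\le|S_j|\le Cm_E(2^jr).\tag{3.1}$$

Join $u$ and $v$ if some point of $E_u$ is within distance $r$ of some point of $E_v$. Then $\|u-v\|_\infty\le\sqrt d+1$. Each $E_u$ lies in one $r$-component, so this graph has a spanning forest with $k_E(r)$ trees. Lemma 3.3 and (3.1) give, for every bounded $E$, every $r>0$, and every $j\ge0$,
$$m_E(2^jr)\le C\big(k_E(r)+2^{-j}m_E(r)\big).\tag{3.2}$$
Under the hypotheses of either theorem, it follows that $\sum_{j<\Lambda}|S_j|\le CP\Lambda$. Since $|S_j|$ is nonincreasing, $|S_\Lambda|\le CP$.

**Step 2: Map a point to its cell.** Let $x\in E\setminus\Omega(h)$. Each coordinate $t=x_i/h$ lies in one of at most $CP$ intervals $[2^\Lambda c,2^\Lambda(c+1)-\delta]$ with $c\in\mathbb Z$. Lemma 3.4 computes $c$, and Lemma 3.5 computes $\lfloor t-2^\Lambda c\rfloor$. Thus a small network $\Phi_1$ satisfies $\Phi_1(x)=\lfloor x/h\rfloor$.

**Step 3: Map a cell to a value.** Set $\omega=\omega_f^E(r)$ for Theorem 1.1, where we may assume $\omega<\infty$, and $\omega=r^\alpha$ for Theorem 1.3. Let
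$$\mu(u)=\tfrac12\Big(\sup_{E_u}f+\inf_{E_u}f\Big).$$
Then $|f-\mu(u)|\le\omega/2$ on $E_u$.

For Theorem 1.1, every edge satisfies $|\mu(u)-\mu(v)|\le2\omega$. Apply Proposition 3.2 with $y=\mu$ and $\varepsilon=\omega/2$.

For Theorem 1.3, put $y=\lfloor2\mu/\omega\rfloor$. If $u,v$ agree at level $j\ge1$, then $|\mu(u)-\mu(v)|\le(2^jr)^\alpha$, so $|y(u)-y(v)|\le2^{j+1}+1\le2^{3j}$. Apply Proposition 3.1(i) and multiply by $\omega/2$.

In both cases a small network $\phi_2$ satisfies $|\phi_2-\mu|\le\omega/2$ on $S$. Hence $|f-\phi_2\circ\Phi_1|\le\omega$ on $E\setminus\Omega(h)$. ∎

### 3.3 Proof of Proposition 3.1

We begin in one dimension. Storing blocks of a variable-length code in the weights is an idea of Siegel [18]; see also [22] and the memorization results [20, 21]. The lemma below allows arbitrary increments in both coordinates and charges at most $\Lambda$ bits for any step.

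**Lemma 3.7.** *Let $x_0<\dots<x_M$ and $y_0,\dots,y_M$ be integers, with increments $\Delta x_i$ and $\Delta y_i$. Define the cost of step $i$ by*
$$c_i=\min\{\Lambda,\ \log_2(2+\Delta x_i+|\Delta y_i|)\}.$$
*If $\sum_ic_i\le aP\Lambda$, then a small network maps $x_i$ to $y_i$ for all $i$.*

*Proof.* Split the samples into consecutive runs, extending each run as long as its internal steps cost less than $\Lambda$ in total. A run together with the following step costs at least $\Lambda$, so there are at most $aP+1$ runs.

Inside a run no cost is truncated. Its list of increments therefore has a self-delimiting binary code of length $C\Lambda$, which we regard as an integer by prefixing a one. The sums of $\Delta x_i$ and of $|\Delta y_i|$ over the run are at most $\Lambda2^\Lambda$. The runs occupy disjoint intervals, so Lemma 3.4 maps a sample point $x$ to the first sample $(x_*,y_*)$ of its run and to the code of that run.

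A machine now sets $X=x-x_*$ and $Y^+=Y^-=0$ and reads the increments in order. For each, it subtracts $\Delta x_i$ from $X$. If the result is negative, it stops. Otherwise it adds $|\Delta y_i|$ to $Y^+$ or $Y^-$ according to the sign of $\Delta y_i$. It also stops at the end of the list. Since $\Delta x_i\ge1$, the required value is $y_*+Y^+-Y^-$.

It remains to bound the time. Apart from carries and borrows beyond the operand, each operation takes time proportional to the operand's length. Consider the number of zeros in $X$ plus the number of ones in $Y^+$ and $Y^-$, which starts at $\mathcal O(\Lambda)$. An operation with an $\ell$-digit operand adds at most $\ell+1$ to it, while each further position through which a carry or borrow passes subtracts one. The total time is therefore $\mathcal O(\Lambda)$, and Lemma 3.6 applies. ∎

We reduce to this lemma by interleaving binary digits. The resulting order is the Morton order, which is also used to compress point clouds [7].

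*Proof of Proposition 3.1.*

**Step 1: Order the points.** Since $|S_\Lambda|\le aP$, Lemma 3.4 computes each coordinate of $u'=\lfloor u/2^\Lambda\rfloor$ for $u\in S$. Let $Z(u)\in[0,2^{d\Lambda})$ be the integer obtained by interleaving the $\Lambda$ binary digits of the coordinates of $u-2^\Lambda u'$. Lemma 3.6 computes $Z$. Choose an integer linear form $\ell$ that is injective on $S_\Lambda$, and put
$$\zeta(u)=2^{d\Lambda}\ell(u')+Z(u).$$
For $0\le j\le\Lambda$, points $u,v\in S$ agree at level $j$ exactly when $\lfloor\zeta(u)/2^{dj}\rfloor=\lfloor\zeta(v)/2^{dj}\rfloor$. In particular, $\zeta$ is injective. List $S$ as $u_0,\dots,u_M$ in increasing order of $\zeta$.

**Step 2: Bound the cost.** Let $h_i\ge1$ be the number of levels $j<\Lambda$ at which $u_{i-1}$ and $u_i$ disagree. Points that agree at a level are consecutive in the list, so
$$\sum_ih_i=\sum_{j<\Lambda}(|S_j|-1)\le aP\Lambda.$$

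Consider the samples $(\zeta(u_i),y(u_i))$. If $h_i=\Lambda$, then $c_i\le h_i$. Otherwise the two points agree at level $h_i$, and $\zeta(u_i)-\zeta(u_{i-1})<2^{dh_i}$. In case (i) this gives $c_i\le Ch_i$. In case (ii) it gives
$$c_i\le Ch_i+\log_2(2+|y(u_{i-1})|)+\log_2(2+|y(u_i)|).$$
The total cost is at most $CP\Lambda$ in both cases. Compose $\zeta$ with the network of Lemma 3.7. ∎

### 3.4 Proof of Proposition 3.2

**Step 1: Cut the forest at two scales.** Put $J=\lceil\log_2(2\Lambda)\rceil$ and $j=\lceil\log_2J\rceil\le J$. Every fixed power of $J$ is $\mathcal O(\Lambda)$. By Lemma 3.3 and Markov's inequality, we may translate $S$ so that at most $3da2^{-J}|S|$ edges are cut at level $J$ and at most $3da2^{-j}|S|$ are cut at level $j$.

Deleting the edges cut at level $J$ leaves trees that we call *large pieces*. Deleting those cut at level $j$ subdivides them into *small pieces*. Then
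$$\#\{\text{large pieces}\}\le CP,\qquad J\cdot\#\{\text{small pieces}\}\le CP\Lambda.\tag{3.3}$$
Lemma 3.3 also gives $\sum_{i<\Lambda}|S_i|\le CP\Lambda$. So both $S$ and $S_j$ satisfy the size hypothesis of Proposition 3.1.

**Step 2: Label the vertices.** Choose a root in each large piece, and let $\rho(u)$ be the root of the piece containing $u$. Put
$$g(u)=\Big\lfloor\frac{y(u)-y(\rho(u))}{\varepsilon}\Big\rfloor,\qquad\lambda(u)=\big(u-\rho(u),\,g(u)\big)\in\mathbb Z^{d+1}.$$
If $\varepsilon=0$, then $y$ is constant on each tree and we take $g=0$. In all cases,
$$|y(\rho(u))+\varepsilon g(u)-y(u)|\le\varepsilon.\tag{3.4}$$
A large piece lies in a cube of side $2^J$ and has at most $2^{dJ}$ vertices. Hence $\lambda(u)$ has $\mathcal O(J)$ bits. Along an edge of a large piece, each coordinate of $\lambda$ changes by at most $a+1$.

**Step 3: Store one record for each small cube.** For $q\in S_j$, consider the small pieces in the cube $\{u:\lfloor u/2^j\rfloor=q\}$. For each piece, write down the local position $u-2^jq$ and the label of one vertex. Follow these by the increments of position and label along a walk that traverses each edge of the piece twice. Concatenate the descriptions in a self-delimiting code and prefix a one, obtaining an integer $R(q)$.

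If the cube contains $v_q$ vertices and $p_q$ small pieces, then $R(q)$ has at most $C(v_q+Jp_q)$ bits. By (3.3), the total length of the records is at most $CP\Lambda$. Proposition 3.1(ii) therefore gives a small network computing $R$ on $S_j$. Also $p_q\le v_q\le(2J)^d$, so each record has at most $CJ^{d+1}$ bits.

**Step 4: Assemble the network.** Given $u\in S$, compute $q=\lfloor u/2^j\rfloor$ by applying Proposition 3.1(i) to each coordinate, and then compute $R(q)$. A machine receives $R(q)$ and $u-2^jq$, replays the walks until it reaches this position, and returns $\lambda(u)$. After leading zeros are removed, its running time is polynomial in $J$. The total time is thus $\mathcal O(\Lambda)$, and Lemma 3.6 applies.

We now have $g(u)$ and $\rho(u)$. By (3.3) there are at most $CP$ roots. A linear form that is injective on them, followed by Lemma 3.4, returns the real number $y(\rho(u))$ exactly. Output $y(\rho(u))+\varepsilon g(u)$ and use (3.4). ∎

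## 4 Approximation on particular domains

We discuss three settings: irregular domains at the ambient scale, neighborhoods of manifolds, and smooth functions on low-dimensional sets. Constants may now depend on the domain. Constant factors in the hypotheses of Theorem 1.1 are absorbed by enlarging $N$.

### 4.1 Irregular domains at the ambient scale

*Proof of Theorem 1.2.* Assume (b) and take $r=n^{-1/d}\le(NL)^{-2/d}$. Then $m_E(r)\le Cn$ and $k_E(r)\le C\sqrt n\le CN^2L$. Theorem 1.1 gives the error $\omega_f^E(n^{-1/d})$, which implies (a).

Now suppose that (b) fails. Choose $1\ge r_1>r_2>\cdots$ with
$$k_E(r_i)>8(d+3)\,i^{3+d/2}r_i^{-d/2}.$$
Put $L_i=\lceil(i/r_i)^{d/2}\rceil$ and $\mathcal F_i=\mathcal{NN}(2i,iL_i)$. Then $i(2L_i)^{-2/d}\le r_i$, and $\mathcal F_i$ has fewer than $k_E(r_i)$ parameters.

The spaces $\mathcal V_{r_i}$ increase with $i$ and are finite-dimensional. By Lemma 2.3, we can successively choose $g_i\in C_c^\infty(\mathbb R^d)$ with $g_i|_E\in\mathcal V_{r_i}$ such that $f_i=g_1+\dots+g_i$ has distance $\varepsilon_i>0$ from $\mathcal F_i$ and
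$$\|g_i\|_{C^i}\le2^{-i}\min\big(\{1\}\cup\{\varepsilon_l/(8l):l<i\}\big).$$
Then $f=\sum_ig_i$ is smooth and $\|f-f_i\|_E\le\varepsilon_i/(8i)$. Since $\omega_{f_i}^E(r_i)=0$, we have $\omega_f^E(r_i)\le\varepsilon_i/(4i)$. Hence
$$\inf_{\phi\in\mathcal F_i}\|f-\phi\|_E\ge\tfrac78\varepsilon_i>i\,\omega_f^E\big(i(2L_i)^{-2/d}\big).$$
Taking $N=2$ and $L=L_i$ rules out every constant $C\le i$. ∎

Thus (1.1) holds up to constants on every bounded connected set, with no regularity assumption. On the line, it holds on the middle-half Cantor set, where $k_E(r)\asymp r^{-1/2}$. It fails on the middle-thirds Cantor set, where $k_E(r)\asymp r^{-\log2/\log3}$.

The failure is not caused by sets of measure zero. The set $\bigcup_{i\ge1}[i^{-1/2},i^{-1/2}+4^{-i}]$ has $k_E(r)\asymp r^{-2/3}$, and on it the supremum and essential supremum of a continuous function coincide.

### 4.2 Neighborhoods of a low-dimensional manifold

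Let $\mathcal M\subseteq[0,1]^d$ be a compact $C^1$ submanifold of dimension $s\ge1$. For $0\le\varepsilon\le1$, let $\mathcal M_\varepsilon$ be the set of points of $[0,1]^d$ within distance $\varepsilon$ of $\mathcal M$. The bound in [16, Theorem 1.2] contains a term that does not decay with the network size, and its exponent involves a projection dimension. The following bound removes both features, at the price of constants that depend on $d$ and $\mathcal M$.

**Corollary 4.1.** *Put $r_*=\max\{n^{-1/s},\ \varepsilon^{1-s/d}n^{-1/d}\}$. Every $f:\mathcal M_\varepsilon\to\mathbb R$ is approximated within $\omega_f^{\mathcal M_\varepsilon}(r_*)$ by a network of width $CN$ and depth $CL$. If $\theta$ is bounded, the worst-case error of $\mathcal{NN}(N,L)$ on $\mathcal H^\alpha(\mathcal M_\varepsilon)$ is at least $cr_*^\alpha$. The constants $C,c>0$ do not depend on $\varepsilon$.*

*Proof.* Each point of $\mathcal M_\varepsilon$ is joined to $\mathcal M$ by a segment in $\mathcal M_\varepsilon$, so $k_{\mathcal M_\varepsilon}(r)\le C$. For $r\le1$,
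$$m_{\mathcal M_\varepsilon}(r)\asymp\max\{r^{-s},\ \varepsilon^{d-s}r^{-d}\}.$$
For $r\ge\varepsilon$ this follows from $m_{\mathcal M}(r)\asymp r^{-s}$. For $r<\varepsilon$ it holds because $\mathcal M_\varepsilon$ is covered by $C\varepsilon^{-s}$ balls of radius $2\varepsilon$ and has volume at least $c\varepsilon^{d-s}$. The maximum equals $n$ at $r=r_*$. Apply Theorem 1.1 at $r_*$, and Theorem 2.5 at a small constant multiple of $r_*$. ∎

The exponent therefore changes from $1/s$ to $1/d$ when $N^2L^2\log N$ passes $\varepsilon^{-s}$.

### 4.3 Smooth functions on low-dimensional sets

The same tools improve the rate of [12] by a logarithmic factor and extend the rate of [11] beyond the cube, though without their bounds on the weights. We say that $\|f\|_{C^\beta}\le1$ if all derivatives of order less than $\beta$ are bounded by one on $\mathbb R^d$, and those of order $\lceil\beta\rceil-1$ are Hölder of order $\beta-\lceil\beta\rceil+1$ with constant one.

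**Theorem 4.2.** *Let $\beta,s>0$, and let $E\subseteq[0,1]^d$ satisfy $m_E(r)\le Ar^{-s}$ for $r\le1$. If $\|f\|_{C^\beta}\le1$, then some $\phi\in\mathcal{NN}(CN,CL)$ satisfies*
$$\|f-\phi\|_E\le C(N^2L^2\log_2N)^{-\beta/s},\qquad C=C(d,\beta,s,A).$$

*Proof.* Put $J=\lceil s^{-1}\log_2n\rceil$, $J'=\lceil\beta\rceil J\le C\Lambda$, and $h=2^{-J'}$. Rescale $E$ into $[0,\frac12]^d$. By Lemma 2.2 and the $h$-periodicity of $\Omega(h)$, it suffices to treat translates of $E$ inside $[0,1)^d$, outside $\Omega(h)$. There Lemma 3.5 computes $\lfloor2^{J'}x\rfloor$, and from it $\lfloor2^Jx\rfloor$.

**Step 1: Encode the Taylor polynomials.** For a dyadic cube $Q$ of side $2^{-j}$ and lower corner $x_Q$, let $T_Q(z)$ be the Taylor polynomial at $z=0$, of degree $\lceil\beta\rceil-1$, of the function $2^{j\beta}f(x_Q+2^{-j}z)$. It is within $C$ of that function on $[0,1]^d$.

For $e\in\{0,1\}^d$ put $R_eT(z)=2^\beta T((e+z)/2)$. If $Q'$ is the child of $Q$ with position $e$, then $T_{Q'}-R_eT_Q$ is bounded on $[0,1]^d$, so its coefficients are bounded.

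For the unit cube, let $U_Q=p_Q$ be obtained by rounding the coefficients of $T_Q$ to integers. Recursively, down to side $2^{-J}$, let $p_{Q'}$ be the rounding of $T_{Q'}-R_eU_Q$, and set
$$U_{Q'}=R_eU_Q+p_{Q'}.\tag{4.1}$$
All coefficients of $U_Q-T_Q$ have absolute value at most one. It follows that the $p_Q$ belong to a fixed finite set.

**Step 2: Retrieve and decode.** For a cube of side $2^{-J}$ meeting $E$, encode the $p_Q$ of its ancestors and itself, coarsest first, as the digits of an integer $y$ in a fixed base. Cubes with a common ancestor $j$ levels above have codes that differ only in the last $j$ digits. The index set $S$ of these cubes satisfies
$$\sum_{j<\Lambda}|S_j|\le C2^{Js}+\Lambda\le Cn.$$
So Proposition 3.1(i) computes $y$.

A machine reads $y$ and the digits of $\lfloor2^{J'}x\rfloor$ and applies the affine maps (4.1) to its register. It continues down to side $2^{-J'}$, using $p_{Q'}=0$ below side $2^{-J}$. By Lemma 3.6, a small network returns the coefficients of the final polynomial $U$.

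Let $Q\ni x$ have side $2^{-J}$, and put $x'=h\lfloor x/h\rfloor$. Then
$$2^{-\beta J'}U(0)=2^{-\beta J}U_Q\big(2^J(x'-x_Q)\big),$$
which is within $C2^{-\beta J}$ of $f(x')$. Finally, $|f(x)-f(x')|\le Ch^{\min\{1,\beta\}}\le C2^{-\beta J}$, and $2^{-\beta J}\le n^{-\beta/s}$. ∎

If also $m_E(r)\ge cr^{-s}$ for $r\le1$ and $\theta$ is bounded, this rate is optimal. Indeed, smooth bumps of height $\pm c'r^\beta$ can be placed independently at the points of an $r$-separated subset of $E$, and (2.1) applies.

## 5 Conclusion and future work

Approximation within the intrinsic modulus of continuity uses two resources. Each $r$-component requires a real parameter, and each cell of diameter $r$ requires a bounded number of bits. A network of width $N$ and depth $L$ provides about $N^2L$ of the former and $N^2L^2\log N$ of the latter. Comparing the two gives the criterion $k_E(r)=\mathcal O(r^{-d/2})$ for (1.1). For Hölder functions, the governing quantity is the covering number averaged over $L\log N$ dyadic scales.

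Several questions remain. It would be useful to obtain constants that are polynomial in $d$, and to remove the factor $\theta$ from the lower bounds. We also do not know a characterization valid for every set when the smoothness exceeds one, or when the error is measured in $L^p(\mu)$ for an arbitrary measure $\mu$.
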